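# Failure of global parameter identification by back propagation in large sums of sigmoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification of the positive weights of a sum of $n$ logistic sigmoids by back propagation is considered. Kojić and Annaswamy showed that for $n=2$, switching the input between any two positive levels gives almost global convergence. We show that for large $n$, no choice of levels within a given range carries this guarantee. For every interval $[a,b]\subset(0,\infty)$ and every $n\ge\max\{n_0,(b/a)^{200}\}$, where $n_0$ is an absolute constant, we construct an open set of true weights with the following property. For every input distribution on $[a,b]$ with at least $n$ points in its support, the mean square error has at least $\exp(n^{1/70})$ inequivalent local minima away from the true weights. Every periodic input with that distribution, if run sufficiently fast, traps the estimator from an open set of initial estimates. With the arctangent in place of the logistic function, no such local minimum exists among positive weights.

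## 1 Introduction

Global convergence results for the training of sigmoidal networks are rare. One is due to Kojić and Annaswamy [1], who studied a sum of two sigmoids with positive weights and a scalar input. They showed that back propagation recovers the weights from almost every positive initial estimate if the input keeps switching between two positive levels. The levels may be arbitrarily close, and need not be matched to the weights. One may hope that for $n$ nodes it suffices to use more levels, or a continuum of them, in suitable proportions.

Much of what is known supports this hope. The input-output map determines the weights [2]. So do $2n+1$ generic samples, and gradient methods then converge locally at regular parameters [3, 4]. Convergence results of a more global kind have been obtained by changing the estimator [5, 6]. False local minima are known for specially chosen data [7, 8], for targets chosen after the inputs [9], and for ReLU networks with Gaussian inputs [10]. These examples leave open whether a better input removes the false minima of a given network.

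In this paper we construct networks for which no input distribution in a prescribed range removes them. The true weights are fixed first, and the distribution may then be designed with full knowledge of them. The data are exact, and the model has the correct size. To our knowledge, this is the first example for sigmoidal networks that holds for all distributions on an interval at once. It implies that a guarantee like that of [1] for $n$ nodes requires the ratio of the largest to the smallest input to grow at least as a power of $n$.

The main idea is that sigmoids with weights $1,3,5,\dots$ share a complex pole. If the true weights avoid narrow gaps around these numbers, an estimate in the middle of any gap produces a pole that other positive weights cannot cancel. This raises a wall in the error surface. However, if $p$ weights are moved up across the gap at a prime $p$, and one weight is moved down across the gap at $1$, the changes near the shared pole cancel. What remains can be compensated very accurately, which gives a low point behind the wall.

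Three tools are borrowed. Testing against a positive peaked kernel is familiar from the recovery of positive measures [11]. Blaschke products were used to measure analytic functions against an arbitrary distribution in [12]. Matching moments by perturbing equally weighted points goes back at least to [13].

## 2 Main result

We consider the $n$-node version of the system in [1],

$$y(\theta,u)=\sum_{i=1}^n g(\theta_i,u),\qquad g(\theta_i,u)=\frac{1-e^{-u\theta_i}}{1+e^{-u\theta_i}},\tag{1}$$

together with the back propagation estimator

$$\dot{\hat\theta}_i=-\tilde y\,\frac{\partial g(\hat\theta_i,u)}{\partial\hat\theta_i},\qquad \tilde y(\hat\theta,u)=y(\hat\theta,u)-y(\theta,u).\tag{2}$$

Let $L$ be the set of vectors obtained by permuting the entries of $\theta$. If the input has the probability distribution $\nu$, the average of (2) is the gradient flow of

$$J(\hat\theta)=\frac12\int\tilde y(\hat\theta,u)^2\,d\nu(u).\tag{3}$$

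Our assumptions are as follows.

(A1) The input takes values in $[a,b]$, where $0<a<b$. We write $\kappa=b/a$.

(A2) $\theta_i>0$ for all $i$.

(A3) The support of $\nu$ has at least $n$ points.

(A4) $n\ge\max\{n_0,\kappa^{200}\}$, where $n_0$ is a sufficiently large absolute constant.

Multiplying the inputs by $\pi/a$ and the weights by $a/\pi$ only rescales time in (2). We therefore take $a=\pi$ and write $u=\pi v$, with $v\in[1,\kappa]$. The $L^2(\nu)$ norm of a function of $v$ is denoted by $\|\cdot\|_\nu$. The letters $C,c$ denote positive absolute constants whose values may change. The indices $j,k$ always run over positive odd integers.

**Definition 2.1** A bounded open set $B\subset\mathbb R^n$ is a *trap* for $\nu$ if $J$ takes, at some point of $B$, a value smaller than its minimum on $\partial B$.

For a scalar weight $x>0$, the sigmoid has the following properties.

(P1) $\displaystyle g(x,\pi v)=\frac4\pi\sum_k\frac{xv}{k^2+x^2v^2}$.

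(P2) $|g(x,\pi v)|\le |v|/\operatorname{Re}v$ for $\operatorname{Re}v>0$.

(P3) $e^{-xu}\le 1-g(x,u)\le 2e^{-xu}$ for $u>0$.

Here (P1) is the partial fraction expansion of $\tanh(\pi xv/2)$. Property (P2) follows from it, since $|k^2+x^2v^2|\ge(k^2+x^2|v|^2)\cos(\arg v)$.

To describe the true weights, let $P=\lfloor n^{1/60}\rfloor$. By (A4), $P$ is large and $\kappa\le P^{1/3}$. Define

$$\delta=P^{-5},\quad \xi=P^{-3},\quad X=2P^2+1,\quad h=P^{-14},\quad N=nP^{-17},$$

$$G_j=(j-j\delta,\ j+j\delta),\qquad E=[\xi,X]\setminus\bigcup_jG_j .$$

Let $\Pi$ be the set of primes in $(P,2P)$. The numbers $\xi/2,1,3,5,\dots,X$ are called *walls*. A *box* is a product of $n$ open intervals, each bounded by two consecutive walls.

**Definition 2.2** A vector $\theta\in E^n$ is *well spread* if every closed interval of length $h$ in $E$ contains at least $N$ of its entries.

Since $E$ has length at most $3P^2$, evenly spaced points in its interior are well spread, and remain so under small perturbations. The well spread vectors thus contain a nonempty open set, which does not depend on $\nu$.

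We shall show that many boxes far from $L$ are traps. Lemma 2.1 bounds the error from below on the boundary of every box. Lemmas 2.2–2.4 produce points with smaller error inside certain boxes. The distribution enters both bounds only through the number

$$\sigma=\min_{t_1,\dots,t_m\in[1,\kappa]}\Big\|\prod_{l=1}^m(v-t_l)\Big\|_\nu,\qquad m=\lceil P^{11/2}\rceil .\tag{4}$$

The minimum is attained, and $\sigma>0$ by (A3), because $m<n$.

For an estimate $\hat\theta$ with positive entries, put

$$f(v)=\tilde y(\hat\theta,\pi v),\qquad H(v)=\frac{\eta f(v)}{2nv},\qquad \eta=\frac{\delta}{10}.\tag{5}$$

Then $2J(\hat\theta)=\|f\|_\nu^2$. By (P2), $H$ is analytic and $|H|\le1$ in the half-plane $\operatorname{Re}v>\eta$.

**Lemma 2.1** If $\theta\in E^n$ and $\hat\theta$ lies on the boundary of a box, then $\|f\|_\nu\ge(3e\kappa)^{-m}\sigma$.

**Proof:** All entries of $\hat\theta$ are positive, and one of them is a wall. We first find a point $v_*$ with $|H(v_*)|\ge n^{-C}$.

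*Case (a): some entry equals $\xi/2$.* Let $v_*=2\log(4n)/(\pi\xi)$, so that $\kappa\le v_*\le P^4$. By (P3),

$$-f(v_*)\ge e^{-\pi\xi v_*/2}-2ne^{-\pi\xi v_*}=\frac1{8n}.$$

Hence $|H(v_*)|\ge n^{-C}$.

*Case (b): some entry is an odd integer.* By (P1), $f(v)=\frac4\pi v\,\Phi(-v^2)$, where

$$\Phi(\zeta)=\sum_{i,k}\left(\frac{1/\hat\theta_i}{k^2/\hat\theta_i^2-\zeta}-\frac{1/\theta_i}{k^2/\theta_i^2-\zeta}\right).$$

Let $r=\lceil\log_2(12nX)\rceil$ and

$$K(\tau)=\left(\frac{\delta^2}{(\tau-1)^2+\delta^2}\right)^r .$$

Let $\gamma$ consist of the two positively oriented circles of radius $\delta/2$ about $1\pm\mathrm i\delta$. For real $\tau$, the residue theorem gives $K(\tau)=\frac1{2\pi\mathrm i}\oint_\gamma K(\zeta)(\tau-\zeta)^{-1}d\zeta$. Therefore

$$\frac1{2\pi\mathrm i}\oint_\gamma K\Phi\,d\zeta=\sum_{i,k}\frac{K(k^2/\hat\theta_i^2)}{\hat\theta_i}-\sum_{i,k}\frac{K(k^2/\theta_i^2)}{\theta_i}.\tag{6}$$

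All terms of the first sum are positive, and one is at least $1/X$. In the second sum, each $\tau=k^2/\theta_i^2$ satisfies $|\tau-1|\ge\delta$, because $\theta_i\notin G_k$. For such $\tau$,

$$K(\tau)\le\frac{2^{1-r}}{(\tau-1)^2+1}\le\frac{3\cdot2^{1-r}}{1+\tau}.$$

By (P1) at $v=1$, the second sum is at most $6n2^{-r}\le1/(2X)$. Thus (6) is at least $1/(2X)$.

Since $|K|\le(4/3)^r$ on $\gamma$, some $\zeta_*\in\gamma$ has $|\Phi(\zeta_*)|\ge n^{-C}$. Let $v_*$ be the square root of $-\zeta_*$ with positive real part. Then $|v_*|\le5/4$, and $|\operatorname{Im}\zeta_*|\ge\delta/2$ gives $\operatorname{Re}v_*\ge2\eta$. Again $|H(v_*)|\ge n^{-C}$.

In both cases, map the half-plane onto the unit disc by $\omega=(v-v_*)/(v+\bar v_*-2\eta)$. For $v\in[1,\kappa]$,

$$1-|\omega|^2=\frac{4(v-\eta)(\operatorname{Re}v_*-\eta)}{|v+\bar v_*-2\eta|^2}\ge\frac{c\delta}{\kappa}.$$

The image of $[1,\kappa]$ therefore lies in a disc $|\omega|\le\rho$ with $1-\rho\ge c\delta/\kappa$.

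Put $\Lambda=-\log|H(v_*)|\le C\log n$. By Jensen's formula, $H$ has at most $2\Lambda/(1-\rho)$ zeros in $|\omega|\le(1+\rho)/2$. Divide $H$ by their Blaschke factors. The quotient is bounded by $1$, has no zeros in that disc, and has modulus at least $e^{-\Lambda}$ at its center. By Harnack's inequality, its modulus on $|\omega|\le\rho$ is at least $e^{-4\Lambda/(1-\rho)}$. Moreover,

$$\frac{4\Lambda}{1-\rho}\le C\kappa P^5\log n\le m .$$

Let $z$ be one of the removed zeros, and let $t$ be the point of $[1,\kappa]$ nearest to $z$. For $v\in[1,\kappa]$, the Blaschke factor of $z$ has modulus

$$\frac{|v-z|}{|v+\bar z-2\eta|}\ge\frac{|v-z|}{|v-z|+2\kappa}\ge\frac{|v-t|}{3\kappa}.$$

Factors of the last form are at most $1$, so we may add more until there are exactly $m$. Hence

$$|f(v)|\ge|H(v)|\ge(3e\kappa)^{-m}\prod_{l=1}^m|v-t_l|\qquad\text{on }[1,\kappa],$$

and (4) completes the proof. ■

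The next lemma is a form of the two-constants theorem. It limits the growth of an analytic function inside a narrow gap.

**Lemma 2.2** Let $x_0\in\mathbb R$, $0<w\le r/3$, $A>0$ and $S\ge0$. Let $F$ be analytic on $|z-x_0|\le r$, with $|F|\le Ae^S$ there. If $|F(x)|\le A$ for real $x$ with $w\le|x-x_0|\le r$, then $|F|\le Ae^{2Sw/r}$ on $[x_0-w,x_0+w]$.

**Proof:** Take $x_0=0$ and $r=1$. The map $\zeta=(z+1/z)/2$ takes the unit disc, with the two real segments removed, onto the complement of $[-T,T]$ in the sphere. Here $T=(w+1/w)/2\ge5/3$. The unit circle goes to $[-1,1]$. The harmonic measure of $[-1,1]$ at a real point $\zeta$ with $|\zeta|>T$ is

$$\frac1\pi\int_{-1}^1\frac{\sqrt{\zeta^2-T^2}}{|\zeta-s|\sqrt{T^2-s^2}}\,ds=\frac1\pi\int_{-1}^1\frac{|\zeta|\sqrt{\zeta^2-T^2}}{\zeta^2-s^2}\,\frac{ds}{\sqrt{T^2-s^2}} .$$

Since $|\zeta|\sqrt{\zeta^2-T^2}\le\zeta^2-T^2/2\le\zeta^2-s^2$, this is at most $\frac2\pi\arcsin(1/T)\le2w$. The same bound holds at $\zeta=\infty$ by continuity. The claim follows because $\log|F|$ is subharmonic. ■

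We now introduce the functions whose sums over the weights are to be matched. Let $M=P^6$, and fix any $t_1,\dots,t_M\in[1,\kappa]$, with repetitions allowed. Let $\mathcal V$ be the finite-dimensional space of functions

$$V(x)=\sum_k\frac1kR\Big(\frac xk\Big),\qquad R(x)=\frac{q(x)}{\prod_{l=1}^M(1+t_l^2x^2)},\tag{7}$$

where $q$ is a real odd polynomial of degree less than $2M$. The series converges locally uniformly away from its poles, which are all on the imaginary axis. We give $\mathcal V$ the norm $\|V\|=\max_E|V'|$.

**Lemma 2.3** Every $V\in\mathcal V$ satisfies

(a) $|V''|\le P^{13}\|V\|$ on $E$; and

(b) for every $p\in\Pi$,

$$\Big|\,p\,[V(p+p\delta)-V(p-p\delta)]-[V(1+\delta)-V(1-\delta)]\,\Big|\le CP^{-3}\|V\| .$$

**Proof:** Let $\|V\|=1$. Put $\varphi=R'$, $\psi=V'$ and $A=\sup_{\mathbb R}|\varphi|$. Both $\varphi$ and $\psi$ are even, and

$$\psi(z)=\sum_kk^{-2}\varphi(z/k).\tag{8}$$

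In the upper half-plane, $\varphi(z)\prod_l\big(\frac{1+\mathrm it_lz}{1-\mathrm it_lz}\big)^2$ is analytic and bounded, hence bounded by $A$. For $z=x+\mathrm is$ with $s\ge0$, we have

$$\left|\frac{1-\mathrm itz}{1+\mathrm itz}\right|^2=1+\frac{4ts}{(1-ts)^2+t^2x^2}.$$

Using symmetry for $s<0$, we obtain

$$|\varphi(z)|\le\begin{cases}Ae^{16M\kappa|s|}&\text{if }|s|\le1/(2\kappa),\\ Ae^{4M|s|/x^2}&\text{if }x\ne0,\\ A\,9^M&\text{if }|z|\ge2.\end{cases}\tag{9}$$

In particular, $|\psi|\le2Ae^{8M}$ in the strip $|s|\le1/(2\kappa)$.

We first show that

$$A\le e^{CP^4}.\tag{10}$$

We may assume $A\ge1$. Let $Y=2P^2$, and let $A_0$ and $A_1$ be the maxima of $|\varphi|$ and $|\psi|$ on $[0,Y]$. Since $\sum_{k\ge3}k^{-2}<1/4$, eq. (8) gives $A_0\le\frac43A_1$.

Apply Lemma 2.2 to $\varphi(1/z)$, with $x_0=0$, $r=1/2$ and $w=1/Y$. This gives $A\le A_0(9^MA/A_0)^{4/Y}$, and therefore $A\le A_0e^{CP^4}$.

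Every point of $[0,Y]\setminus E$ lies in $(-\xi,\xi)$ or in some $G_j$ with $j<Y$. Each of these gaps has half-width at most $2P^{-3}$. The remaining real points within $1/(2\kappa)$ of its center belong to $E\cup(-E)$. Lemma 2.2 with $r=1/(2\kappa)$ gives $A_1\le(2Ae^{8M})^{1/P^2}$, because $8\kappa P^{-3}\le P^{-2}$. Combining the three estimates,

$$\log A\le CP^4+P^{-2}(\log 2A+8M),$$

which proves (10).

To prove (a), note that now $|\psi|\le e^{CM}$ in the strip. Every point of $E$ lies in an interval $I\subset E$ of length $1/(2\kappa)$. Let $x_0$ be its midpoint, and apply the three circles theorem to

$$\psi\big(x_0+(\zeta+1/\zeta)/(8\kappa)\big),\qquad1\le|\zeta|\le2 .$$

This function is bounded by $1$ on the inner circle and by $e^{CM}$ on the outer one. It is therefore bounded by $C$ for $1\le|\zeta|\le2^{1/M}$. The corresponding ellipse contains the disc of radius $c/(\kappa M^2)$ about each point of $I$. Cauchy's estimate gives $|\psi'|\le C\kappa M^2\le P^{13}$ on $I$.

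To prove (b), let $\mu$ be the Möbius function, and put

$$F(z)=\sum_{k\le P^3}\frac{\mu(k)}{k^2}\,\psi\Big(\frac zk\Big)=\varphi(z)+\sum_{j>P^3}\frac{c_j}{j^2}\,\varphi\Big(\frac zj\Big).\tag{11}$$

The second expression follows from (8), with $c_j=\sum_{k\mid j,\ k\le P^3}\mu(k)$. We have $\sum|c_j|j^{-2}\le(\pi^2/8)^2<2$.

On the disc $|z-p|\le1$, use the second bound in (9) for $\varphi(z)$ and the first for $\varphi(z/j)$. Together with (10), they give $|F|\le e^{CP^4}$.

Let $x\in[p-1,p+1]$ and $k\le P^3$. Then $x/k\in[\xi,X]$. Also, $x/k\in G_j$ holds exactly when $x\in G_{jk}$, and the only gap meeting $[p-1,p+1]$ is $G_p$. Since $p$ is prime,

$$x/k\in E\quad\text{unless }x\in G_p\text{ and }k\in\{1,p\}.\tag{12}$$

Hence $|F|\le2$ on $[p-1,p+1]\setminus G_p$. Lemma 2.2, with $r=1$ and $w=p\delta\le2P^{-4}$, gives $|F|\le C$ on $G_p$. Using (12) once more in the first expression of (11), we find

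$$|\psi(x)-p^{-2}\psi(x/p)|\le C\qquad\text{on }G_p .$$

The expression in (b) equals $p\int_{G_p}[\psi(x)-p^{-2}\psi(x/p)]\,dx$. Its modulus is at most $Cp^2\delta\le CP^{-3}$. ■

Let $n_p(\hat\theta)$ denote the number of entries of $\hat\theta$ that exceed $p$. For $p\in\Pi$, this number is constant on each box and is unchanged by permutations.

**Lemma 2.4** Let $\theta$ be well spread. For each $\Gamma\subset\Pi$ there is a box $B_\Gamma$ with the following properties.

(a) On $B_\Gamma$, the difference $n_p(\hat\theta)-n_p(\theta)$ equals $pP^7$ for $p\in\Gamma$, and $0$ for $p\in\Pi\setminus\Gamma$.

(b) For every choice of $t_1,\dots,t_M\in[1,\kappa]$, some $\hat\theta\in B_\Gamma$ satisfies

$$\sum_iV(\hat\theta_i)=\sum_iV(\theta_i)\qquad\text{for all }V\in\mathcal V.\tag{13}$$

**Proof:** For each $p\in\Gamma$, take $pP^7$ entries of $\theta$ from $[p-p\delta-h,\ p-p\delta]$ and move them to $p+p\delta$. Take also $|\Gamma|P^7$ entries from $[1+\delta,\ 1+\delta+h]$ and move them to $1-\delta$. There are enough entries, since $N\ge P^{43}$. Let $B_\Gamma$ be the box containing the resulting vector. Then (a) holds.

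These moves change $\sum_iV(\theta_i)$ by a linear functional $\Delta(V)$. At most $3P^9$ entries were moved, and each started within $h$ of the gap it crossed. By Lemma 2.3(b), the dual norm of $\Delta$ satisfies

$$\|\Delta\|\le C|\Gamma|P^7P^{-3}+3P^9h\le CP^5 .$$

We cancel $\Delta$ by small displacements of other entries.

Let $\mathcal I$ be the set of $i$ with $[\theta_i-2h,\theta_i+2h]\subset E$. None of these entries has been moved. For $d\in\mathbb R^{\mathcal I}$ with $\|d\|_\infty\le P^{-31}$, define functionals on $\mathcal V$ by

$$\mathcal F(d)(V)=\sum_{i\in\mathcal I}[V(\theta_i+d_i)-V(\theta_i)],\qquad \mathcal L(d)(V)=\sum_{i\in\mathcal I}d_iV'(\theta_i).$$

The same formula defines the linear map $\mathcal L$ for all $d$.

Suppose that $|V'|$ attains its maximum over $E$ at $x$. The component of $E$ containing $x$ has at least $N$ entries with index in $\mathcal I$ within distance $3h$ of $x$. By Lemma 2.3(a), $|V'|\ge\|V\|/2$ at each of them. Thus

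$$\sum_{i\in\mathcal I}|V'(\theta_i)|\ge \frac N2\|V\| .$$

By the Hahn–Banach theorem, every functional $\ell$ on $\mathcal V$ equals $\mathcal L(d)$ for some $d$ with $\|d\|_\infty\le2\|\ell\|/N$. Lemma 2.3(a) also shows that, on $\|d\|_\infty\le P^{-31}$, the map $\mathcal F-\mathcal L$ has Lipschitz constant at most $nP^{13}P^{-31}\le N/4$.

We now use the iteration of Graves [14]. Start with $d^0=0$. Given $d^s$, put $\ell_s=-\Delta-\mathcal F(d^s)$, and choose $d^{s+1}$ so that

$$\mathcal L(d^{s+1}-d^s)=\ell_s,\qquad\|d^{s+1}-d^s\|_\infty\le2\|\ell_s\|/N .$$

The Lipschitz bound gives $\|\ell_{s+1}\|\le\|\ell_s\|/2$. By induction, all iterates satisfy $\|d^s\|_\infty\le4\|\Delta\|/N\le CP^{-38}$, so they stay in the allowed ball. They converge to a vector $d$ with $\mathcal F(d)=-\Delta$. The displaced entries remain in their components of $E$, which proves (b). ■

We can now state the result.

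**Theorem 2.1** Assume (A1), (A2) and (A4), with the normalization $a=\pi$, and let $\theta$ be well spread. There are at least $\exp(n^{1/70})$ boxes, no two related by a permutation of coordinates, such that each of these boxes $B$ satisfies the following.

(i) Every point of $B$ is at Euclidean distance at least $1$ from $L$.

(ii) For every $\nu$ satisfying (A3), $B$ is a trap. In particular, it contains a local minimum of $J$.

(iii) Let $u_0$ be a measurable input of period $1$ whose distribution over a period satisfies (A3). There is a set $S\subset B$ with nonempty interior such that, for all sufficiently small $\epsilon>0$, every solution of (2) with $u(t)=u_0(t/\epsilon)$ and $\hat\theta(0)\in S$ stays in $B$ for all $t\ge0$.

**Proof:** We use the boxes $B_\Gamma$ with $\Gamma\ne\emptyset$, and divide the argument into three steps.

*Step 1:* These boxes are numerous, inequivalent and far from $L$.

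*Step 2:* Each of them is a trap.

*Step 3:* A trap retains trajectories of (2) under fast periodic inputs.

*Proof of Step 1:* By Chebyshev's estimate, $|\Pi|\ge cP/\log P$. Hence $2^{|\Pi|}-1\ge\exp(n^{1/70})$. The boxes are inequivalent by Lemma 2.4(a).

Let $p\in\Gamma$, $\hat\theta\in B_\Gamma$ and $\theta'\in L$. At least $pP^7$ indices satisfy both $\hat\theta_i>p$ and $\theta_i'\le p-p\delta$. Therefore $|\hat\theta-\theta'|^2\ge pP^7(p\delta)^2\ge1$, which is (i).

*Proof of Step 2:* Let $t_1,\dots,t_m$ attain the minimum in (4), and put $t_{m+1}=\dots=t_M=1$. Take $\hat\theta\in B_\Gamma$ satisfying (13).

Suppose that a value $t$ occurs $s$ times in this list. For $0\le l<s$, the function

$$R(x)=\frac{\partial^l}{\partial v^l}\,\frac{xv}{1+x^2v^2}\bigg|_{v=t}$$

is odd, vanishes at infinity, and has denominator $(1+t^2x^2)^{l+1}$. It is therefore allowed in (7). By (P1), the corresponding $V(x)$ is $\frac\pi4\partial_v^lg(x,\pi v)|_{v=t}$. Eq. (13) then says that $f^{(l)}(t)=0$.

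Thus $H$ vanishes at $t_1,\dots,t_M$, with multiplicities. Since $|H|\le1$ in the half-plane, for $v\in[1,\kappa]$ we have

$$|H(v)|\le\prod_{l=1}^M\frac{|v-t_l|}{v+t_l-2\eta}\le\Big(1-\frac1\kappa\Big)^{M-m}\prod_{l=1}^m|v-t_l| .$$

It follows that

$$\|f\|_\nu\le\frac{2n\kappa}{\eta}\,e^{-(M-m)/\kappa}\,\sigma .\tag{14}$$

Now $(M-m)/\kappa\ge\frac12P^{17/3}$, whereas

$$m\log(3e\kappa)+\log(2n\kappa/\eta)\le CP^{11/2}\log P .$$

Since $17/3>11/2$ and $\sigma>0$, the right side of (14) is smaller than $(3e\kappa)^{-m}\sigma$. By Lemma 2.1, $B_\Gamma$ is a trap. The minimum of $J$ over its closure is attained in its interior, which proves (ii).

*Proof of Step 3:* Let $\nu$ be the distribution of $u_0$, and let $B=B_\Gamma$. By Sard's theorem, $J$ has a regular value $\lambda$ with $\min_{\bar B}J<\lambda<\min_{\partial B}J$. The set

$$S=\{\hat\theta\in B:J(\hat\theta)\le\lambda\}$$

is compact and has nonempty interior. For some $\lambda'<\lambda$, the gradient of $J$ is bounded away from zero on $S\cap\{J\ge\lambda'\}$.

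The right side of (2) is bounded and Lipschitz in $\hat\theta$, uniformly in $u\in[a,b]$. A solution starting in $S$ therefore moves by $O(\epsilon)$ during one period, and stays in $B$ during that period if $\epsilon$ is small. Uniformly on $S$,

$$\hat\theta(\epsilon)=\hat\theta(0)-\epsilon\nabla J(\hat\theta(0))+O(\epsilon^2),$$

$$J(\hat\theta(\epsilon))=J(\hat\theta(0))-\epsilon|\nabla J(\hat\theta(0))|^2+O(\epsilon^2).$$

For small $\epsilon$, the value of $J$ decreases if it was at least $\lambda'$, and stays below $\lambda$ otherwise. In both cases $\hat\theta(\epsilon)\in S$. Induction over the periods proves (iii). ■

In the original units, the distance in (i) is $\pi/a$. By a change of time, (iii) also covers a fixed periodic input with a sufficiently small adaptive gain. Part (ii) does not depend on the estimator: no continuous path along which $J$ is nonincreasing can leave $S$.

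Theorem 2.1 gives a lower bound on the range of the input. Let $n\ge n_0$, and suppose that a finite set of positive levels gives almost global convergence for all positive weights and all periodic switchings that spend positive time at each level. There must be at least $n$ levels. Otherwise the map from ordered weights to outputs is not injective, and two inequivalent weight vectors generate the same equation (2). Part (iii) then forces

$$u_{\max}/u_{\min}>n^{1/200}.$$

The obstruction is not a lack of information. When $\nu$ has infinite support, analyticity and [2] show that the only positive zeros of $J$ are the points of $L$. Nor does it follow from the shape of the sigmoid. The arctangent has the saturation, monotonicity and concavity properties listed in [1], but it behaves differently.

To see this, we use the classical variation diminishing property of the Cauchy kernel [15]. Let a nonzero signed measure $\lambda$ with compact support in $(0,\infty)$ have $Z$ sign changes. Then $\int(1+s^2u^2)^{-1}d\lambda(s)$ has at most $Z$ zeros $u>0$, counted with multiplicity. If it has exactly $Z$, its signs for large and for small $u$ are the first and the last sign of $\lambda$, respectively.

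**Proposition 2.1** Replace $g(x,u)$ by $\frac2\pi\arctan(xu)$. Under (A1)–(A3), for every $n$, every local minimum of $J$ with positive entries lies in $L$.

**Proof:** We omit the factor $2/\pi$. Suppose that $\hat\theta\notin L$ is such a minimum. For $s>0$, put $D(s)=\#\{i:\hat\theta_i>s\}-\#\{i:\theta_i>s\}$. Then

$$\tilde y(u)=\int_0^\infty\frac{uD(s)\,ds}{1+s^2u^2},\qquad\frac{\partial J}{\partial\hat\theta_i}=U(\hat\theta_i),\quad\text{where }U(s)=\int\frac{u\,\tilde y(u)\,d\nu(u)}{1+s^2u^2}.$$

Let $z_1<\dots<z_q$ be the distinct entries of $\hat\theta$. We have $U(z_l)=0$. If $z_l$ is repeated, the second derivative of $J$ in a direction that splits it gives $U'(z_l)\ge0$.

Assign each maximal interval on which $D>0$ to its right endpoint, and each on which $D<0$ to its left endpoint. These endpoints are downward jumps of $D$, so they are among the $z_l$. The signs of the intervals thus form a word $W_1\cdots W_q$. Here $W_l$ has at most one letter if $z_l$ is simple, and is a subsequence of $(+,-)$ if $z_l$ is repeated. In particular, $D$ has at most $n-1$ sign changes. By (A3), $\tilde y\,d\nu\ne0$.

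Let $W'$ be the alternating word that begins with the sign of $U$ near $0$ and changes once for each positive zero of $U$, with multiplicity. Two applications of the variation diminishing property show that $W'$ is a subsequence of $W_1\cdots W_q$.

Each simple $z_l$ supplies a change in $W'$. Each repeated $z_l$ supplies a change from $-$ to $+$, since either $U'(z_l)>0$ or the zero is multiple. The two letters of this change cannot both be matched in $W_l$. By induction on $l$, the second letter is matched beyond $W_1\cdots W_l$. For $l=q$ this is a contradiction. ■

Theorem 2.1 is asymptotic: we have not computed $n_0$ or optimized the exponents. By (14), the output error at the false minima is extremely small, so the result concerns identification and not approximation. It does not cover distributions whose support reaches zero or infinity, and part (iii) does not cover slow or aperiodic inputs.
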